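# What Does a Graph Neural Network Pay for Fitting Noisy Labels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide graph neural network (GNN) trained to zero loss performs ridgeless regression with the Graph Neural Tangent Kernel (GNTK). Qin, Song and Sun quantified this equivalence for one layer, in the hope that it would explain why GNNs work. But the resulting predictor fits the noise in every label, and the equivalence does not say whether it is accurate. We determine its limiting test error for graph-level regression at every depth. On large bounded-degree graphs with random node features of fixed dimension $d$, and under a non-degeneracy condition, the excess squared error converges to exactly $\sigma^2/D$. Here $\sigma^2$ is the noise variance, and $D\ge3$ is $d$ times the largest rank of a receptive field. On regular graphs of large girth and degree at least three, the error therefore falls exponentially with depth. On sparse Erdős–Rényi graphs with scalar features, two layers already drive it to zero along almost all sample sizes. The proofs rest on a Weyl law for the multi-layer GNTK and on a bound for the small eigenvalues of its kernel matrix.

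## 1 Introduction

GNNs are the standard tool for predicting properties of molecules, materials and networks, and they are often large enough to fit their training labels exactly. The Neural Tangent Kernel (NTK) [JGH18] gives a tractable description of such models, and the GNTK [DHS+19] is its version for graphs. Qin, Song and Sun [QSS23] gave width bounds under which a one-layer GNN trained by gradient descent makes the same test prediction as the kernel interpolant
$$u^*_{\rm test}=\mathsf k^\top H^{-1}Y.$$
Their motivation was that the kernel could then be used to understand the network.

That next step meets an obstacle. The predictor $u^*_{\rm test}$ has no regularization, so it reproduces all the label noise. For fully connected ReLU networks in fixed dimension, such interpolants are inconsistent [HHLS23], and extra layers do not change the underlying function space [BB21]. This leads to the following question:

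> *What is the test error of GNTK regression on noisy labels, and how does it depend on the depth and on the graph?*

We answer with a formula. The excess error tends to $\sigma^2/D$, where $D$ counts the independent linear measurements of the input that reach a single node. With one layer, $D=d$ however many neighbors are aggregated. With $L$ layers on a locally tree-like regular graph, $D$ is $d$ times the size of a ball of radius $L-1$. So message passing suppresses the effect of label noise, even when the target needs only one layer.

Our contributions are:

- The exact limiting test error of multi-layer GNTK regression, and hence of wide trained GNNs, on bounded-degree graphs.
- The eigenvalue asymptotics of the multi-layer GNTK, and a bound on the lower tail of the kernel matrix. The bound needs no separation assumption.
- Benign overfitting on sparse Erdős–Rényi graphs at every fixed depth $L\ge2$ and every fixed feature dimension, along a set of sample sizes of logarithmic density one.

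## 2 Related Work

**Graph neural tangent kernel.** Du et al. [DHS+19] introduced the GNTK and bounded its generalization error for one block and noiseless smooth targets. [QSS23] studies the one-layer equivalence, following [ADH+19], and the smallest eigenvalue for separated data. Yang [Yan20] proves that the tangent kernel at initialization converges for general architectures. Krishnagopal and Ruiz [KR23] study graphon limits of the GNTK. None of these works evaluates the error of interpolation under noise.

**Overfitting in kernel regression.** Bartlett et al. [BLLT20] characterize benign overfitting for independent sub-Gaussian features. In fixed dimension, Laplace and ReLU tangent kernel interpolants are inconsistent [RZ19, HHLS23]. The closest work to ours is by Mallinar et al. [MSA+22]. Treating the eigenfunctions as independent Gaussians, they predict that eigenvalues $k^{-\alpha}$ give excess error $(\alpha-1)\sigma^2$. Results of this kind have been proved under independence or concentration hypotheses on the features [CM22, CLKB24].

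Barzilai and Shamir [BS24] point out that common kernels violate these hypotheses, and they prove upper bounds that grow with the sample size. The prediction can indeed fail. Piecewise linear interpolation on an interval has $\alpha=2$, but its mean excess error is $2\sigma^2/3$. We show that a sum readout over a large graph makes the prediction exact, and we compute $\alpha$.

**Spectra of convolutional kernels.** For convolutional kernels on products of spheres, eigenvalues are known to reflect the sizes of receptive fields [Xia22, GGJB22, CFW23]. Those works use spherical harmonics and give decay rates. We need asymptotic equality, on general graphs with overlapping receptive fields, where no explicit eigenbasis is available.

## 3 Graph Neural Tangent Kernel

Let $G=(U,E)$ be a simple undirected graph on $N$ nodes. The set $\mathcal N(v)$ consists of $v$ and its neighbors. Node $v$ carries a feature $x_v\in[0,1]^d$ and has input $h^0_v=(1,x_v)$. The *topology* of $G$ is the graph without its features.

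### 3.1 Graph Neural Network

**Definition 3.1 (GNN).** The network applies $L$ rounds of Aggregate and Combine, followed by a ReadOut:
$$h^l_v=\sqrt{2/m}\;\mathrm{relu}\Big(W^l\sum_{u\in\mathcal N(v)}h^{l-1}_u\Big)\in\mathbb R^m,\qquad f_{\rm gnn}(W,G)=\frac1{\sqrt N}\sum_{v\in U}a^\top h^L_v .$$
The entries of $W^1,\dots,W^L$ and $a$ start as independent standard Gaussians, and $a$ is not trained.

The factor $N^{-1/2}$ keeps the fluctuations of the output at order one. It has no effect on the interpolant.

### 3.2 Graph Neural Tangent Kernel

Let $g$ be a standard Gaussian linear functional on a Hilbert space. For nonzero $\xi$, define two elements of $L^2(g)$:
$$\Phi(\xi)=\sqrt2\,\mathrm{relu}(g(\xi)),\qquad \chi(\xi)=\sqrt2\,\mathbf 1[g(\xi)>0].$$
Then $\|\Phi(\xi)\|=\|\xi\|$ and $\langle\chi(\xi),\chi(\xi')\rangle=1-\theta/\pi$, where $\theta$ is the angle between $\xi$ and $\xi'$.

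**Definition 3.2 (GNTK and feature function).** Set $\xi^1_v=\beta^1_v=\sum_{u\in\mathcal N(v)}h^0_u$, and recursively
$$\Psi^l_v=\beta^l_v\otimes\chi(\xi^l_v),\qquad \xi^{l+1}_v=\sum_{u\in\mathcal N(v)}\Phi(\xi^l_u),\qquad \beta^{l+1}_v=\xi^{l+1}_v\oplus\sum_{u\in\mathcal N(v)}\Psi^l_u .$$
The feature function is $\varphi(G)=N^{-1/2}\sum_v\Psi^L_v$. The GNTK is $\mathsf K(G,G')=\langle\varphi(G),\varphi(G')\rangle$.

This is the usual GNTK recursion written in terms of features. For $L=1$ it is a constant multiple of the graph-level kernel in [QSS23].

**Definition 3.3 (GNTK regression).** For training graphs $G_1,\dots,G_n$, labels $Y\in\mathbb R^n$ and a test graph $G_0$, let $H_{ij}=\mathsf K(G_i,G_j)$, $\mathsf k_i=\mathsf K(G_0,G_i)$ and $u^*_{\rm test}=\mathsf k^\top H^{-1}Y$.

### 3.3 Data Model

For infinitely many $N$, let $\mathcal G_N$ be a family of topologies on $N$ nodes.

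**Definition 3.4 (Receptive dimension).** For a node $v$, let
$$V_v=\mathrm{span}\{\mathbf 1_{\mathcal N(u)}:\mathrm{dist}(u,v)\le L-1\}\subseteq\mathbb R^U .$$
The receptive dimension is $D=d\cdot\max\dim V_v$, where the maximum runs over all nodes of all topologies in the families. A node that attains the maximum is *full*.

**Assumption 3.5.**

1. All degrees lie between $1$ and a constant $\Delta$.
2. For every rooted graph $b$, the fraction of nodes whose ball of radius $3L$ is isomorphic to $b$ tends to a limit $p_b$ as $N\to\infty$, uniformly over $\mathcal G_N$.
3. The limiting fraction of full nodes is positive, and distinct full nodes of a graph have distinct spaces $V_v$.

The graphs $G_0,\dots,G_n$ are i.i.d. Each takes its topology from an arbitrary distribution on $\mathcal G_N$. Its node features are then drawn independently from a fixed bounded density on $[0,1]^d$. The labels are
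$$Y_i=f^*(G_i)+\zeta_i,\qquad f^*=\langle w,\varphi(\cdot)\rangle,$$
where the $\zeta_i$ are i.i.d., independent of the graphs, with mean $0$ and variance $\sigma^2$. The *excess test error* is
$$\mathsf{Err}_n=\mathbb E_\zeta\big[(u^*_{\rm test}-f^*(G_0))^2\big].$$
It is a random variable that depends on $G_0,\dots,G_n$.

## 4 Test Error of GNTK Regression and Wide GNNs

### 4.1 Result for bounded-degree graphs

**Theorem 4.1 (Exact test error).** Given

- fixed $d$ and $L$,
- families $\mathcal G_N$ that satisfy Assumption 3.5 with $D\ge3$,

suppose that, as $n\to\infty$,

- the graph size satisfies $N/\log n\to\infty$,
- the target satisfies $\|w\|^2=o(n^{1/D})$.

Then $H$ is invertible with probability tending to one, and
$$\mathsf{Err}_n\longrightarrow\frac{\sigma^2}{D}\qquad\text{in probability.}$$
If the noise is Gaussian, then $u^*_{\rm test}-f^*(G_0)$ converges in law to a centered Gaussian of variance $\sigma^2/D$.

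The limit does not depend on the feature density, the target, or the frequencies of the local patterns.

**Corollary 4.2 (Effect of depth).** The following families satisfy Assumption 3.5.

| Topologies | $D/d$ |
|---|---|
| long cycles | $2L-1$ |
| large square tori | $2L^2-2L+1$ |
| $\Delta$-regular graphs of girth above $6L+1$, $\Delta\ge2$ | $1+\Delta\sum_{j=0}^{L-2}(\Delta-1)^j$ |

On these families, every target of depth $L$ is also a target at every larger depth.

For example, take a one-layer target on cubic graphs with $d=3$. Depths $1,2,3,4$ give the errors $\sigma^2/3$, $\sigma^2/12$, $\sigma^2/30$, $\sigma^2/66$.

Two spectral facts lie behind Theorem 4.1. By Assumption 3.5, the covariance operator of $\varphi(G)$ given the topology converges in trace norm as $N\to\infty$. Call its limit $\Sigma$.

**Theorem 4.3 (Spectrum of the GNTK).** Under Assumption 3.5, the following hold for every $D\ge1$.

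1. The sequence $k^{1+1/D}\lambda_k(\Sigma)$ converges to a positive finite limit.
2. For large $N$ there is an event $\mathcal E$, symmetric in $G_0,\dots,G_n$ and of probability at least $1-(n+1)e^{-cN}$, such that for all $x>0$,
$$\mathbb E\big[\#\{\text{eigenvalues of }(\mathsf K(G_i,G_j))_{i,j=0}^n\text{ in }[0,x]\}\cdot\mathbf 1_{\mathcal E}\big]\le Cn^2x^D .$$

### 4.2 Result for Erdős–Rényi graphs

Sparse Erdős–Rényi graphs have unbounded degrees, so formally $D=\infty$ once $L\ge2$. A set $\mathcal S\subseteq\mathbb N$ has *logarithmic density one* if $\sum_{n\le T,\,n\notin\mathcal S}1/n=o(\log T)$.

**Theorem 4.4 (Benign overfitting).** Given

- fixed $d\ge1$, $L\ge2$, $c_0>0$ and a fixed target $w$,
- one topology drawn from $G(N,c_0/N)$ and shared by all samples, with features and labels as in Section 3.3,

there are a set $\mathcal S$ of logarithmic density one and numbers $N_0(n)$ such that $\mathsf{Err}_n\to0$ in probability as $n\to\infty$ in $\mathcal S$ with $N\ge N_0(n)$.

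### 4.3 Result for trained networks

Train the centered network $f_{\rm gnn}(W,\cdot)-f_{\rm gnn}(W(0),\cdot)$ by gradient descent on half the sum of squared errors, with a step size $\eta\le1/(2\|H\|)$ that does not depend on $m$.

**Theorem 4.5.** Fix the data and suppose that $H$ is invertible. With probability tending to one as $m\to\infty$, training converges to zero loss. The final test prediction tends to $u^*_{\rm test}$ in probability.

Hence the limiting error distributions in Theorems 4.1 and 4.4 also hold for trained GNNs whose width is large enough in terms of $n$ and $N$. Theorem 4.5 follows by a standard argument, which we include because [QSS23] treats one layer.

## 5 Overview of Techniques

**High-level approach.** The noise contributes $\sigma^2\|H^{-1}\mathsf k\|^2$ to the error. This quantity is determined by the value and the derivative at zero of one diagonal resolvent entry of the kernel matrix of $G_0,\dots,G_n$. We compute that entry at positive arguments and then pass to zero.

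**Weyl law.** The vector $\xi^L_v$ lies in an infinite-dimensional space, where a sum over neighbors loses no information about its terms. Its direction therefore moves on a $D$-dimensional surface. The last ReLU gate puts a singularity of the form $-|y-y'|$ on this surface, which produces eigenvalues of order $k^{-1-1/D}$. We show that the gates of earlier layers, and the correlations between overlapping receptive fields, contribute only at lower order.

**Effect of the readout.** The feature of a single node is far from Gaussian. The readout adds $N$ weakly dependent node features, and this makes quadratic forms concentrate even when $N$ is much smaller than $n$. A Marchenko–Pastur argument in the style of [BZ08] then applies.

**Small eigenvalues.** Passing to zero ridge requires control of the bottom of the spectrum. We test the features against localized functions on one well-behaved patch of the surface. The resulting Gram matrix is almost diagonal. The idea that the tail of a kernel acts like a multiple of the identity comes from [BLLT20, BS24].

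## 6 Conclusion

For graph-level regression, the equivalence between wide GNNs and the GNTK leads to an exact law: the cost of fitting noise is the noise variance divided by the receptive dimension.

The results have limits. They are asymptotic, and we expect the sample size at which the limit sets in to grow exponentially with $D$. They assert convergence in probability over the test graph, and we do not prove convergence of the mean. Theorem 4.1 excludes $D\le2$. We also leave open whether Theorem 4.4 holds along all sample sizes.

# Appendix

**Roadmap.** Section A collects general tools, and Section B describes the node features. Section C proves the Weyl law. Section D bounds the small eigenvalues. Section E completes the proofs of Theorems 4.1 and 4.3. Sections F and G prove Theorems 4.4 and 4.5.

## A Notations and Tools

Put $\alpha=1+1/D$. Constants $c,C>0$ may depend on $d$, $L$, the families of topologies and the feature density. We write $ab^*$ for a rank-one operator, $s_k$ for singular values, and $\|\cdot\|_1$, $\|\cdot\|_F$ for the trace and Hilbert–Schmidt norms.

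An operator $T\succeq0$ *obeys a Weyl law* if $k^\alpha\lambda_k(T)$ has a finite limit, possibly zero. For a compact operator $T$ and a bounded random vector $\Xi$, define
$$[T]=\limsup_k k^\alpha s_k(T),\qquad \rho(\Xi)=\limsup_k k^{1/D}\inf_{\dim F\le k}\mathbb E\,\mathrm{dist}(\Xi,F)^2 .$$
Here $\mathbb E$ may be integration against any finite measure. Both quantities satisfy the triangle inequality up to a constant factor. Multiplying by an indicator, or taking a conditional expectation, does not increase $\rho$.

**Lemma A.1.**

1. $[\mathbb E\,\Xi\,\Xi'^*]\le C\sqrt{\rho(\Xi)\rho(\Xi')}$.
2. Let $T\succeq0$. Suppose that for each $\epsilon>0$ some $T'\succeq0$ obeying a Weyl law has $[T-T']\le\epsilon$. Then $T$ obeys a Weyl law.
3. If $\|\Xi(y)-\Xi(y')\|^2\le A|y-y'|$ on a bounded subset of $\mathbb R^q$, then some subspace of dimension at most $k$ is within squared distance $CAk^{-1/q}$ of every value of $\Xi$.

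*Proof.* For (1), project $\Xi$ and $\Xi'$ off their approximating subspaces. This changes the operator by rank at most $2k$. The remainder has trace norm at most $(\sqrt{\rho(\Xi)\rho(\Xi')}+o(1))k^{-1/D}$, and $s_{3k}$ is at most this bound divided by $k$.

For (2), apply $s_{k+j}(T)\le s_k(T')+s_j(T-T')$ with $j=\lceil\delta k\rceil$, and then exchange $T$ and $T'$. This shows that $\limsup k^\alpha\lambda_k(T)$ is finite and at most $(1+\delta)^{2\alpha}(\liminf k^\alpha\lambda_k(T)+2\epsilon\delta^{-\alpha})$. Let $\epsilon\to0$ and then $\delta\to0$.

For (3), take the span of one value from each cell of a grid. ∎

Write $u\sim v$ if $\mathrm{dist}(u,v)\le2L$.

**Lemma A.2 (Quadratic forms).** Fix a topology in which each $v$ has at most $\kappa$ nodes $u\sim v$. Let $z_v$ be centered random vectors with $\|z_v\|\le M$, each depending only on the features within distance $L$ of $v$. Put $z=N^{-1/2}\sum_vz_v$ and $S=\mathbb E\,zz^*$.

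1. If $\|B\|\le1$, then $\mathrm{Var}\langle z,Bz\rangle\le2\|S\|_F^2+C\kappa^3M^4/N$.
2. $\mathbb E\big(N^{-1}\sum_{u\not\sim v}\langle z_u,z_v\rangle\big)^2\le4\kappa^2M^2\max_v\|\mathbb E\,z_vz_v^*\|$.

*Proof.* For (1), expand the second moment over quadruples of nodes. If a quadruple is not connected under $\sim$, independence shows that its term equals the sum over its three pairings. There are at most $C\kappa^3N$ connected quadruples. Summed over all quadruples, the pairings give $(\mathrm{tr}\,BS)^2+\mathrm{tr}(BSBS)+\mathrm{tr}(BSB^*S)$.

For (2), the term $\mathbb E\langle z_u,z_v\rangle\langle z_{u'},z_{v'}\rangle$ vanishes unless each of $u,v$ is related by $\sim$ to $u'$ or $v'$. So at most $4\kappa^2N^2$ terms remain. Each is at most $\max_{u\not\sim v}\mathbb E\langle z_u,z_v\rangle^2\le M^2\max_v\|\mathbb E\,z_vz_v^*\|$. ∎

Let $\varphi_i=\varphi(G_i)$. For a scale $r=r_n>0$, put $\Gamma=r^{-1}\mathrm{Gram}(\varphi_0,\dots,\varphi_n)$. Let $\mu_n$ be the spectral measure of $\Gamma$ at coordinate $0$, and set
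$$g_n(t)=\big((\Gamma+t)^{-1}\big)_{00}=\int\frac{d\mu_n(x)}{x+t}.$$
Exchangeability of the graphs has two consequences.

- **(E1)** On an event symmetric in the graphs, $\mu_n(I)$ has the same expectation as the fraction of eigenvalues of $\Gamma$ in $I$.
- **(E2)** Projecting all $\varphi_i$ off a fixed $q$-dimensional subspace changes $g_n(t)$ by at most $q/(nt)$ in $L^1$. Indeed, the resolvent changes by a positive semidefinite matrix of rank at most $q$ and norm at most $1/t$.

**Lemma A.3 (From the resolvent to the test error).** Suppose that

- $g_n(t)\to g(t)$ in probability for each $t>0$, where $g\in C^1[0,\infty)$ and $g(0)>0$,
- symmetric events $\mathcal E$ of probability $1-o(1)$ satisfy $\mathbb E[\mu_n([0,x])\mathbf 1_{\mathcal E}]\le Cx^3$ for all $x>0$,
- $r\|w\|^2\to0$.

Then $H$ is invertible with probability $1-o(1)$, and $\mathsf{Err}_n\to\sigma^2\big(-g'(0)/g(0)^2-1\big)$ in probability.

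*Proof.* By (E1), $\Gamma$ is almost surely invertible on $\mathcal E$. Also $\mathbb E[\mathbf 1_{\mathcal E}\int x^{-5/2}d\mu_n]\le C$, and
$$|g_n(t)-g_n(0)-tg_n'(0)|=\int\frac{t^2\,d\mu_n(x)}{x^2(x+t)}\le t^{3/2}\int x^{-5/2}d\mu_n(x).$$
Apply this at $t$ and $2t$, let $n\to\infty$, and then let $t\to0$. We obtain $g_n(0)\to g(0)$ and $g_n'(0)\to g'(0)$ in probability.

Put $Q=\Gamma^{-1}$, so that $Q_{00}=g_n(0)$ and $(Q^2)_{00}=-g_n'(0)$. Let $\Pi$ project onto the span of $\varphi_1,\dots,\varphi_n$. Block inversion gives
$$\|H^{-1}\mathsf k\|^2=\frac{(Q^2)_{00}}{Q_{00}^2}-1,\qquad\|\varphi_0-\Pi\varphi_0\|^2=\frac r{Q_{00}}.$$
The claim now follows from
$$u^*_{\rm test}-f^*(G_0)=\langle H^{-1}\mathsf k,\zeta\rangle-\langle w,\varphi_0-\Pi\varphi_0\rangle.\tag{1}$$
∎

## B Geometry of the Node Features

This section shows that each node feature is a function of a few coordinates and is non-degenerate in them. We drop the superscript at layer $L$ and put $e_v=\xi_v/\|\xi_v\|$.

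The *type* of $v$ is the isomorphism class of its rooted ball of radius $L$. There are finitely many types. For each type, choose a basis of $V_v$ made of indicators $\mathbf 1_{\mathcal N(u)}$, and let $y_v\in\mathbb R^{d\dim V_v}$ list the corresponding sums $\sum_{u'\in\mathcal N(u)}x_{u'}$. Then $y_v$ has a bounded density on a compact convex polytope $\mathcal Y$. The vectors $\xi_v,\beta_v,\Psi_v$ are functions of $y_v$ that depend only on the type.

**Lemma B.1 (Regularity).** For all nodes, $1\le\|\xi\|\le\|\beta\|\le C$ and $\langle\beta,\beta'\rangle\ge\langle\xi,\xi'\rangle\ge0$. The map $y\mapsto e(y)$ has a $\frac12$-Hölder derivative, and $\beta$, $\chi(e)$, $\Psi$ are $\frac12$-Hölder. Moreover, under any finite measure on $\mathcal Y$, we have $\rho(\beta_v)=0$ for every $v$, and $\rho(\Psi_v)=0$ if $v$ is not full.

*Proof.* The inequalities follow by induction, because all inner products in Definition 3.2 are nonnegative. The derivative of $\Phi$ is
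$$\Phi'(\xi)\eta=\sqrt2\,\mathbf 1[g(\xi)>0]\,g(\eta).$$
Using polar coordinates in the plane of $\xi$ and $\xi'$, we get $\|\Phi'(\xi)-\Phi'(\xi')\|^2\le C\theta$. Also $\|\chi(\xi)-\chi(\xi')\|^2=2\theta/\pi$. The regularity claims follow by composition. Lemma A.1(3) then gives $\rho(\Psi_v)=0$ when $v$ is not full.

The vector $\xi_v$ is Lipschitz in at most $D$ variables, so a grid gives $\rho(\xi_v)=0$. This settles the claim on $\beta_v$ for $L=1$. For $L\ge2$, let $V'_u$ be the space of Definition 3.4 at depth $L-1$. It is contained in $V_{u'}$ for every $u'\in\mathcal N(u)$. If $d\dim V'_u=D$, then $u$ and one of its neighbors would be full with the same space, contrary to Assumption 3.5. So each $\Psi_u^{L-1}$ is $\frac12$-Hölder in fewer than $D$ variables, and $\rho(\beta_v)=0$. ∎

The next lemma is the standard argument for positivity of ReLU tangent kernels.

**Lemma B.2.** Let $\xi_1,\dots,\xi_q$ be nonzero and pairwise non-parallel. If $\sum_j\Phi'(\xi_j)\eta_j=0$, then every $\eta_j$ is zero. In particular, the vectors $\Phi(\xi_j)=\Phi'(\xi_j)\xi_j$ are linearly independent.

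*Proof.* On the span of all the $\xi_j$ and $\eta_j$, the function $z\mapsto\sum_j\mathbf 1[\langle z,\xi_j\rangle>0]\langle z,\eta_j\rangle$ vanishes almost everywhere. Its gradient jumps by $\eta_j$ when $z$ crosses $\xi_j^\perp$ at a point that lies on no other hyperplane $\xi_i^\perp$. ∎

**Lemma B.3 (Non-degeneracy).**

1. There is a single function $\bar\Psi$ with $\Psi_v=\|\xi_v\|\,\bar\Psi(e_v)$ for all nodes of all graphs.
2. For every type, the derivative $e'(y)$ is injective for almost every $y\in\mathcal Y$.

*Proof.* For (1), we show by induction that $\xi^l_v=t\,\xi^l_{v'}$ with $t>0$ implies $\Psi^l_v=t\,\Psi^l_{v'}$. This is clear for $l=1$. Let $m_v(e)$ be the sum of $\|\xi_u^l\|$ over those $u\in\mathcal N(v)$ for which $\xi_u^l$ has direction $e$. By the induction hypothesis,
$$\xi_v^{l+1}=\sum_em_v(e)\Phi(e),\qquad\beta_v^{l+1}=\sum_em_v(e)\big(\Phi(e)\oplus\bar\Psi^l(e)\big).$$
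If $\xi_v^{l+1}=t\,\xi_{v'}^{l+1}$, then Lemma B.2 gives $m_v=t\,m_{v'}$. This completes the induction.

For (2), call $u,u'$ *twins* if $\mathcal N(u)=\mathcal N(u')$. Twins have equal $\xi^l$ for all $l$, and every set $\mathcal N(u)$ is a union of twin classes.

The vectors $\xi_u^1$ and $\xi_{u'}^1$ are parallel only if the features have the same average over $\mathcal N(u)$ and $\mathcal N(u')$. So for almost every $y$, non-twins within distance $L-1$ of $v$ have non-parallel $\xi^1$. Fix such a $y$. By induction, non-twins within distance $L-l$ of $v$ have non-parallel $\xi^l$. Indeed, by Lemma B.2 the direction of $\xi_u^{l+1}$ determines which twin classes make up $\mathcal N(u)$.

Suppose that $e'(y)\eta=0$, and let a dot denote the derivative along $\eta$. Then $\dot\xi^L_v=t\,\xi^L_v$ for some real $t$. Whenever $\dot\xi_u^{l+1}=t\,\xi_u^{l+1}$, we have
$$\sum_{u'\in\mathcal N(u)}\Phi'(\xi^l_{u'})\big(\dot\xi^l_{u'}-t\,\xi^l_{u'}\big)=0 .$$
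Grouping twins and applying Lemma B.2 gives $\dot\xi^l_{u'}=t\,\xi^l_{u'}$ for all $u'\in\mathcal N(u)$. Descending to $l=1$, we get $\dot\xi^1_u=t\,\xi^1_u$ for all $u$ within distance $L-1$ of $v$. The first coordinate of $\xi_u^1$ is a nonzero constant, so $t=0$. The remaining coordinates give $\eta=0$. ∎

For a full type, a point is *regular* if it is interior to $\mathcal Y$ and $e'$ is injective there. A *regular cube* is a closed cube of regular points on which $e$ is bi-Lipschitz. Every small enough cube around a regular point is regular. So countably many regular cubes with disjoint interiors cover $\mathcal Y$ up to a null set.

**Lemma B.4 (Splitting at scale $s$).** For $s\in(0,1)$ we can write $\chi=\chi^{\rm lo}\oplus\chi^{\rm hi}$, up to an isometry, so that for unit vectors with $\langle e,\tilde e\rangle\ge0$:

1. $\|\chi^{\rm lo}(e)-\chi^{\rm lo}(\tilde e)\|^2\le C\|e-\tilde e\|^2/s$;
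2. $0\le\langle\chi^{\rm hi}(e),\chi^{\rm hi}(\tilde e)\rangle\le Cs\exp(-\|e-\tilde e\|^2/(2s^2))$;
3. $\langle\chi^{\rm hi}(e),\chi^{\rm hi}(\tilde e)\rangle\ge cs$ if $\|e-\tilde e\|\le s$.

*Proof.* We have $1-\arccos(t)/\pi=\sum_ja_jt^j$, where $a_0=1/2$, $a_j\asymp j^{-3/2}$ for odd $j$, and the other coefficients vanish. So $\chi(e)$ is isometric to $\bigoplus_j\sqrt{a_j}\,e^{\otimes j}$. Let $\chi^{\rm lo}$ consist of the terms with $j\le s^{-2}$, and put $t=1-\|e-\tilde e\|^2/2$. Then (1) follows from $1-t^j\le j(1-t)$, and (2) follows from $t^j\le\exp(-j(1-t))$. The terms with $s^{-2}<j\le4s^{-2}$ give (3). ∎

## C Weyl Law

This section proves that $\Sigma$ obeys a Weyl law. For a resolution $r\to0$, we use the scales
$$s=r^{1-\gamma},\qquad\ell=r^{1-(D+4)\gamma},\qquad\text{where }\gamma=(D+4)^{-2}.$$
They satisfy
$$s^2=o(r),\qquad s^{D+3}/\ell=r^{D+2+\gamma},\qquad\ell^{D+3}=r^{D+2+1/(D+4)}.\tag{2}$$
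Sample $\chi^{\rm lo}(e(y))$ on a grid of mesh $r^{1-\gamma/4}=o(\ell)$. By Lemma B.4(1), the squared error is $O(r^{1+\gamma/2})$. Therefore:

**(Lo)** All values of $\chi^{\rm lo}(e(y))$ lie within squared distance $o(r)$ of a subspace of dimension $o(r^{-D})$.

### C.1 Terms of lower order

**Lemma C.1 (Earlier layers).** Cut a regular cube $Q$ into equal subcubes of side at most $\epsilon$. Let $\beta_\epsilon$ equal, on each subcube, the value of $\beta$ at its center. Then $\rho\big(\mathbf 1_Q(\Psi-\beta_\epsilon\otimes\chi)\big)\le C\epsilon$.

*Proof.* Define $\chi_\epsilon$ in the same way, and write
$$\Psi-\beta_\epsilon\otimes\chi=(\beta-\beta_\epsilon)\otimes\chi_\epsilon+(\beta-\beta_\epsilon)\otimes(\chi-\chi_\epsilon).$$
On each of the finitely many subcubes, the first term is an affine image of $\beta$. So it has $\rho=0$ by Lemma B.1. In the second term, both factors have norm at most $C\sqrt\epsilon$ and are $\frac12$-Hölder on each subcube. Its squared increments there are at most $C\epsilon|y-y'|$. A grid that refines the subcubes gives $\rho\le C\epsilon$. ∎

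**Lemma C.2 (Overlapping receptive fields).** If $u\ne v$, then $[\mathbb E\,\Psi_u\Psi_v^*]=0$.

*Proof.* If one of the two nodes is not full, use Lemmas A.1(1) and B.1. Otherwise $V_u\neq V_v$, and it suffices to prove $\rho(\mathbb E[\Psi_u\mid y_v])=0$.

By Lemma A.1(3), the part of $\Psi_u$ on an event of probability $\delta$ has $\rho\le C\delta$. So we may restrict $y_u$ to finitely many regular cubes. By Lemma C.1, it then suffices to prove $\rho(\mathbb E[\mathbf 1_Q(y_u)\chi(e_u)\mid y_v])=0$ for each regular cube $Q$. Take $r=k^{-1/D}$. Property (Lo) handles $\chi^{\rm lo}$.

For $\chi^{\rm hi}$, choose a scalar coordinate $t$ of $y_u$ that is not a linear function of $y_v$. Then $(t,y_v)$ has a bounded, compactly supported density $q(t,y)$. Let $q(y)$ be its marginal. Take two copies of $y_u$ that are conditionally independent given $y_v$. Since $e$ is bi-Lipschitz on $Q$, Lemma B.4(2) gives
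$$\mathbb E\big\|\mathbb E[\mathbf 1_Q\chi^{\rm hi}\mid y_v]\big\|^2\le Cs\iiint \exp\Big(-\frac{c(t-\tilde t)^2}{s^2}\Big)\frac{q(t,y)\,q(\tilde t,y)}{q(y)}\,d\tilde t\,dt\,dy\le Cs^2 .$$
The last step bounds $q(\tilde t,y)$ by a constant and integrates in $\tilde t$, $t$, $y$, in that order. By (2), the bound is $o(r)$. ∎

### C.2 The leading term

We use the following classical result.

**Fact C.3 ([BS70]).** Let $\Omega\subset\mathbb R^D$ be a parallelepiped. As $t\to0$, the integral operator on $L^2(\Omega)$ with kernel $-|z-z'|$ has $(c_D|\Omega|+o(1))\,t^{-1/\alpha}$ eigenvalues above $t$. The constant $c_D>0$ depends only on $D$.

The count is monotone in $\Omega$. Hence the convergence is uniform over compact families of non-degenerate parallelepipeds.

**Lemma C.4.** Let $Q_1,\dots,Q_p$ be regular cubes with pairwise disjoint images under $e$. Let $b(y)$ be a nonzero vector that is constant on each cell of a subdivision of each $Q_i$ into equal subcubes. Then $\sum_i\int_{Q_i}(b\otimes\chi)(b\otimes\chi)^*\,dy$ obeys a Weyl law.

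*Proof.* The nonzero eigenvalues are those of the integral operator $T$ on $\bigoplus_iL^2(Q_i)$ with kernel
$$\langle b(y),b(y')\rangle\,\big(1-\theta(e(y),e(y'))/\pi\big).$$
We show that $r^D\,\#\{k:\lambda_k(T)>r^{D+1}\}$ converges as $r\to0$.

Call an operator *negligible* if it is the sum of an operator of rank $o(r^{-D})$ and an operator of norm $o(r^{D+1})$. Operators of trace norm $o(r)$ are negligible, and so are operators of squared Hilbert–Schmidt norm $o(r^{D+2})$.

*Step 1: localization.* Refine the subdivision into cubic blocks of side between $\ell/2$ and $\ell$, and write $T=T^{\rm lo}+T^{\rm hi}$. By (Lo), $T^{\rm lo}$ is negligible. The same grid, used block by block, shows that its block-diagonal part is negligible too.

Between different cubes $Q_i$, the kernel of $T^{\rm hi}$ is at most $C\exp(-c/s^2)$. Within one cube, the set of $y$ for which $y$ and $y+z$ lie in different blocks has measure at most $C|z|/\ell$. So the off-block part of $T^{\rm hi}$ has squared Hilbert–Schmidt norm at most
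$$Cs^2\int \exp(-c|z|^2/s^2)\frac{|z|}\ell\,dz+C\exp(-c/s^2)\le\frac{Cs^{D+3}}\ell .$$
By (2), we may replace $T$ by its block-diagonal part.

*Step 2: linearization.* On a block with center $y_0$, put $J=(e'(y_0)^*e'(y_0))^{1/2}$. Lemma B.1 gives $\theta=|J(y-y')|+O(\ell^{3/2})$. Summed over the $O(\ell^{-D})$ blocks, the error has squared Hilbert–Schmidt norm $O(\ell^{D+3})$, which is negligible by (2). The constant term of the kernel has total rank $O(\ell^{-D})=o(r^{-D})$. So on each block we may use the kernel $-\|b\|^2|J(y-y')|/\pi$.

*Step 3: counting.* On a block of side $\ell'$, substitute $z=J(y-y_0)/\ell'$. The operator becomes $\|b\|^2\ell'^{\,D+1}/(\pi\det J)$ times the operator of Fact C.3 on a parallelepiped of volume $\det J$. The matrices $J$ range over a compact set of invertible matrices. So for every $t>0$, the total number of eigenvalues above $t\,r^{D+1}$ is
$$(1+o(1))\,r^{-D}c_D(\pi t)^{-1/\alpha}\sum_i\int_{Q_i}\|b\|^{2/\alpha}(\det J)^{1/(D+1)}\,dy .$$
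The coefficient is continuous in $t$, so negligible operators do not change it. ∎

**Lemma C.5.** The operator $\Sigma$ obeys a Weyl law.

*Proof.* We have $\Sigma=\sum_bp_b\sum_{v\sim o}\mathrm{Cov}(\Psi_o,\Psi_v)$, a finite sum over balls $b$ of radius $3L$ with root $o$. Discard the finite-rank mean terms, the roots that are not full, and the terms with $v\ne o$. By Lemmas A.1(1), B.1 and C.2, the discarded part has $[\cdot]=0$. By Lemma B.3(1), what remains is
$$T_\nu=\int\bar\Psi(e)\bar\Psi(e)^*\,d\nu(e).$$
Here $\nu$ is a finite sum, over full types, of images under $e$ of absolutely continuous measures on $\mathcal Y$. For finite measures on these images, Lemma A.1(1) and (3) give $[T_\nu-T_{\nu'}]\le C\|\nu-\nu'\|_{\rm TV}$.

Different parameters may have the same image, so we first separate them. Enumerate regular cubes $Q_1,Q_2,\dots$ that cover all the full polytopes up to null sets, and put $S_i=e(Q_i)\setminus\bigcup_{j<i}e(Q_j)$. The map $e$ is bi-Lipschitz on every cube. Hence $\nu$ is absolutely continuous with respect to $D$-dimensional Hausdorff measure, and $\nu|_{S_i}$ is the image of $q_i\|\xi\|^2dy$ for some $q_i\in L^1(Q_i)$.

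At an arbitrarily small cost in total variation, keep finitely many $i$, and restrict each $q_i$ to a compact subset $K_i$ of $Q_i\cap e^{-1}(S_i)$. The sets $e(K_i)$ are then at positive distance from each other. Approximate $q_i\mathbf 1_{K_i}$ in $L^1$ by a positive combination of indicators of disjoint closed subcubes of $Q_i$. Choose these so close to $K_i$ that all the subcubes have disjoint images.

The resulting operator has the form $\sum_jc_j\int_{Q'_j}\Psi\Psi^*dy$. By Lemmas C.1 and A.1(1), it is a limit in $[\cdot]$ of operators covered by Lemma C.4. Lemma A.1(2) finishes the proof. ∎

## D Small Eigenvalues of the Kernel Matrix

This section proves Theorem 4.3(2). Probabilities that concern a single node are conditional on the topology.

**Lemma D.1 (A good patch).** There are a full type of positive limiting frequency, and a regular cube $Q$ of that type, such that

- $\Pr[y_v\in Q]>0$ for nodes $v$ of that type,
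- $\Pr[\|e_v-\tilde e\|\le t]\le Ct^D$ for every node $v$ of any type, every $\tilde e\in e(Q)$ and every $t>0$.

*Proof.* Let $Z$ be the union of the images $e(\mathcal Y)$ for the types that are not full, and of the images of the non-regular points for the full types. This set is compact. By Lemma B.3(2), it has zero $D$-dimensional Hausdorff measure.

Fix a full type of positive limiting frequency. Almost surely, $y_v$ is regular, lies in the support of its law, and has $e(y_v)\notin Z$. Take a small cube $Q$ around such a point, so that $e(Q)$ is at distance $2t_0>0$ from $Z$.

For each type, the set $\{y:\mathrm{dist}(e(y),e(Q))\le t_0\}$ is compact and contains only regular points of full types. Finitely many regular cubes cover it. Since $y_v$ has a bounded density, the bound follows for $t\le t_0$. For $t>t_0$ it is trivial. ∎

*Proof of Theorem 4.3(2).* Call a node *good* if it has the type of Lemma D.1 and $y_v\in Q$. Each graph has $\Omega(N)$ nodes of that type that are pairwise unrelated by $\sim$. Let $\mathcal E$ be the event that each of $G_0,\dots,G_n$ has at least $cN$ good nodes. Hoeffding's inequality gives the stated probability.

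*Step 1: localized test functions.* Fix a small $s>0$. Take a grid $\{y_j\}$ in $Q$ with spacing of order $s$, such that every point of $e(Q)$ is within $s$ of some $e(y_j)$. Since $e$ is bi-Lipschitz on $Q$, any ball of radius $ts$ contains at most $C(1+t)^D$ of the points $e(y_j)$. Define
$$\psi_j=\beta(y_j)\otimes\chi^{\rm hi}(e(y_j)),\qquad b_v=\big(s^{-1}\langle\Psi_v,\psi_j\rangle\big)_j .$$
Lemmas B.1, B.4 and D.1 give
$$b_v\ge0\text{ entrywise},\qquad\sum_j(b_v)_j\le C,\qquad\mathbb E(b_v)_j\le Cs^D,\qquad\|b_v\|\ge c\text{ for good }v.\tag{3}$$
In the same way, the Gram matrix of the $\psi_j$ has row sums at most $Cs$, so $\sum_j\psi_j\psi_j^*\preceq CsI$. With $X_i=N^{-1/2}\sum_{v\in G_i}b_v$, this yields
$$\mathrm{Gram}(\varphi_i)\succeq cs\,\mathrm{Gram}(X_i).\tag{4}$$

*Step 2: centering.* Let $z_v=b_v-\mathbb Eb_v$ and $Z_i=N^{-1/2}\sum_{v\in G_i}z_v$. Let $P$ project onto the span of the vectors $\mathbb Eb_v$, of which there is one for each type. Since $(I-P)X_i=(I-P)Z_i$,
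$$\mathrm{Gram}(X_i)\succeq\mathrm{Gram}(Z_i)-\mathrm{Gram}(PZ_i).$$
By (3) and Cauchy–Schwarz, $\mathbb E\,b_vb_v^*\preceq C\,\mathbb E\,\mathrm{diag}(b_v)\preceq Cs^DI$. Each $z_v$ is correlated with boundedly many others, so $\mathbb E\,Z_iZ_i^*\preceq Cs^DI$ and $\mathbb E\|Z_i\|^2\le C$. It follows that
$$\mathbb E\,\mathrm{tr}\,\mathrm{Gram}(PZ_i)\le Cns^D,\qquad\mathbb E\langle Z_i,Z_{i'}\rangle^2\le Cs^D\quad(i\ne i').$$

*Step 3: the diagonal.* Split $\|Z_i\|^2$ into the pairs $u\sim v$ and the pairs $u\not\sim v$. By (3), $\langle z_u,z_v\rangle\ge\langle b_u,b_v\rangle-Cs^D$ and $\langle b_u,b_v\rangle\ge0$. So on $\mathcal E$, for $s$ below a constant, the first part is at least
$$N^{-1}\sum_v\|b_v\|^2-Cs^D\ge c_1>0.$$
By Lemma A.2(2), the second part has second moment at most $Cs^D$.

*Step 4: counting.* On $\mathcal E$ we have shown that $\mathrm{Gram}(X_i)\succeq c_1I+A-A'$, where $A$ is symmetric, $A'\succeq0$, and $\mathbb E(\|A\|_F^2+\mathrm{tr}A')\le Cn^2s^D$. The number of eigenvalues of $\mathrm{Gram}(X_i)$ below $c_1/3$ is at most $C(\|A\|_F^2+\mathrm{tr}A')$. Combine this with (4) and take $s$ proportional to $x$. This proves the claim for $x$ below a constant. For larger $x$ it is trivial. ∎

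## E Main Result

This section computes the limit of $g_n$ at the scale $r=n^{-1/D}$. Let $c_*=\lim_k k^\alpha\lambda_k(\Sigma)$, which exists by Lemma C.5. Put
$$a_*=c_*^{1/\alpha}\int_0^\infty\frac{du}{1+u^\alpha}.$$

**Lemma E.1.** Let $n,N\to\infty$. For every $t>0$, $g_n(t)$ converges in probability to the positive solution $g(t)$ of
$$t\,g+a_*\,g^{1/\alpha}=1.\tag{5}$$

*Proof.* Fix $\epsilon>0$. Below, $M$ denotes constants that may depend on $\epsilon$.

*Step 1: removing a small subspace.* Let $F$ be spanned by

- the means $\mathbb E\Psi_v$ of all types,
- the top $\lceil\epsilon n\rceil$ eigenvectors of $\Sigma$,
- for each type, the subspace given by Lemma A.1(3) for $\Psi_v$ with $k=\lceil\epsilon n\rceil$.

Then $\dim F\le C\epsilon n$ for large $n$. Let $P$ project onto $F^\perp$, and put $z_i=r^{-1/2}P\varphi_i$ and $S=r^{-1}P\Sigma P$. The node terms $r^{-1/2}P\Psi_v$ are centered and bounded by $M$. Also $\|S\|\le M/n$ and $\mathrm{tr}\,S\le M$.

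Because the node terms are bounded, Assumption 3.5(2) shows that the covariance of $z_i$ given the topology is within $o(1)$ of $S$ in trace norm. Since $\|S\|_F^2\le M/n$, Lemma A.2(1) gives
$$\sup_{\|B\|\le1}\mathbb E\,\big|\langle z_i,Bz_i\rangle-\mathrm{tr}\,BS\big|\to0.\tag{6}$$

*Step 2: the self-consistent equation.* Let $R=t(t+\sum_jz_jz_j^*)^{-1}$, and let $R_i$ be the same operator with $z_i$ left out. The $i$-th diagonal entry of $(\mathrm{Gram}(z_j)+t)^{-1}$ is
$$g_{(i)}=\frac1{t+\langle z_i,R_iz_i\rangle}.$$
The operator $R_i-R$ has rank at most one and norm at most one, so $|\mathrm{tr}(R_i-R)S|\le M/n$. The Efron–Stein inequality gives $\mathrm{Var}(\mathrm{tr}\,RS)\le M/n$. Together with (6), this shows that $\mathbb E|g_{(i)}-\bar g|\to0$, where $\bar g=1/(t+\mathbb E\,\mathrm{tr}\,RS)$.

By the Sherman–Morrison formula, $I-R=\sum_ig_{(i)}R_iz_iz_i^*$. Multiply by $K=S(I+n\bar gS)^{-1}$, which has norm at most $M/n$, and take traces. Applying (6) with $B=nKR_i$ gives
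$$\mathrm{tr}\,K-\mathrm{tr}\,RK=\frac1n\sum_ig_{(i)}\langle z_i,nKR_iz_i\rangle=n\bar g\,\mathrm{tr}(RSK)+o(1)$$
in $L^1$. Since $K+n\bar gSK=S$, we obtain $\mathrm{tr}\,K=\mathbb E\,\mathrm{tr}\,RS+o(1)$. Equivalently,
$$1=t\bar g+\frac1n\sum_k\frac{n\bar g\,\lambda_k(S)}{1+n\bar g\,\lambda_k(S)}+o(1).$$

*Step 3: the limit.* By interlacing, replacing $n\lambda_k(S)$ by $n^\alpha\lambda_k(\Sigma)$ changes the right side by at most $C\epsilon$. By Lemma C.5, the normalized sum then equals
$$\int_0^\infty\frac{c_*\bar g}{u^\alpha+c_*\bar g}\,du+o(1)=a_*\bar g^{1/\alpha}+o(1),$$
uniformly for $\bar g\in[0,1/t]$. The left side of (5) increases in $g$ with slope at least $t$, so $|\bar g-g(t)|\le C\epsilon/t+o(1)$. By (E2), $\mathbb E|g_n(t)-g_{(0)}|\le C\epsilon/t$. Now let $\epsilon\to0$. ∎

*Proof of Theorem 4.3(1).* It remains to show that $c_*>0$. Take any $N=N(n)$ with $N/\log n\to\infty$. Theorem 4.3(2) and (E1) give
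$$\mathbb E[\mu_n([0,x])\mathbf 1_{\mathcal E}]\le Cx^D.\tag{7}$$
If $c_*=0$, then $g_n(t)\to1/t$, so $\mu_n$ concentrates at zero. This contradicts (7). ∎

*Proof of Theorem 4.1.* Since $a_*>0$, the implicit function theorem shows that the solution of (5) is $C^1$ on $[0,\infty)$, with $g(0)=a_*^{-\alpha}$. Differentiating (5) at $t=0$ gives
$$g(0)+\frac{g'(0)}{\alpha\,g(0)}=0,\qquad\text{so}\qquad-\frac{g'(0)}{g(0)^2}-1=\alpha-1=\frac1D .$$
Since $D\ge3$, the bound (7) supplies the second hypothesis of Lemma A.3, which yields $\mathsf{Err}_n\to\sigma^2/D$. For Gaussian noise, the first term of (1) is conditionally Gaussian with variance tending to $\sigma^2/D$, and the second term tends to zero. ∎

*Proof of Corollary 4.2.* In each family, all balls of radius $3L$ are isomorphic. Order the nodes within distance $L-1$ of $v$ by their distance from $v$, or by their first coordinate on the torus. Each set $\mathcal N(u)$ then contains a node that belongs to no earlier set: a child of $u$, or the node $u+(1,0)$. So $\dim V_v$ is the size of the ball of radius $L-1$. The support of $V_v$ is the ball of radius $L$, which determines $v$.

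For the last claim, $\langle\chi(\xi),\sqrt2\rangle=1$ for every $\xi$, where $\sqrt2$ denotes the constant function. Pairing $\Psi_v^{L+1}$ with $(0\oplus w)\otimes\sqrt2$ therefore gives $\sum_{u\in\mathcal N(v)}\langle w,\Psi_u^L\rangle$. On a $\Delta$-regular graph, the readout of this quantity is $\Delta+1$ times the depth-$L$ target. ∎

## F Erdős–Rényi Graphs

This section proves Theorem 4.4. We use these standard facts about $G(N,c_0/N)$:

- The frequency of each rooted ball converges in probability, and the size of a ball of fixed radius has moments bounded uniformly in $N$.
- With high probability, the maximum degree is at most $\log N$.
- For each finite tree, the number of components isomorphic to it is $(p+o(1))N$ with high probability, for some $p>0$ [ER60].

The covariance of $\varphi(G)$ given the topology is an average of local terms, whose trace norms are polynomial in the size of the ball. By the first fact, it converges in probability, in trace norm, to a deterministic operator $\Sigma$. Write $\lambda_k$ for its eigenvalues, and put $\tau(k)=\sum_{j>k}\lambda_j$.

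**Lemma F.1.** There are a set $\mathcal S$ of logarithmic density one and numbers $\epsilon_n\to0$ such that, for $n\in\mathcal S$ and $1\le k\le n^3$,
$$\Big|\log\frac{\tau(k)}{\tau(n)}\Big|\le\epsilon_n\Big(1+\Big|\log\frac kn\Big|\Big).\tag{8}$$

*Proof.* Consider the tree formed by $\Delta\ge3$ paths of length $L$ with a common endpoint. Its center has $\dim V_v=1+\Delta(L-1)$. Since $L\ge2$, every other node has fewer than this many nodes within distance $L-1$. So disjoint unions of copies of this tree satisfy Assumption 3.5, with $D\ge\Delta$.

Different components have independent features. By the third fact, $\Sigma$ therefore dominates a positive multiple of the limiting covariance for these unions. Theorem 4.3(1) gives $\tau(k)\ge c_\Delta k^{-1/\Delta}$ for every $\Delta$. Hence the nondecreasing function $\omega(t)=\log(\tau(1)/\tau(\lfloor e^t\rfloor))$ is $o(t)$.

Fix $\epsilon>0$. Call $t\in[0,T]$ *bad* if $|\omega(t')-\omega(t)|>\epsilon|t'-t|$ for some $t'\in[0,3T]$. By the Hardy–Littlewood maximal inequality for the measure $d\omega$, the bad set has length at most $C\omega(3T)/\epsilon=o(T)$. If $n\le e^T-1$ violates (8) with $\epsilon$ in place of $\epsilon_n$, then all of $[\log n,\log(n+1))$ is bad. So such $n$ have logarithmic density zero. Letting $\epsilon$ tend to zero slowly enough gives $\mathcal S$. ∎

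*Proof of Theorem 4.4.* Condition on the topology. For $k\le n^3$, project the $\varphi_i$ off their common mean and off the top $k$ eigenvectors of $\Sigma$. Let $A_k$ be the Gram matrix of the projected vectors, so that $A_k\preceq\mathrm{Gram}(\varphi_i)$.

The corresponding compression of $\Sigma$ has trace in $[\tau(k)-\lambda_{k+1},\tau(k)]$ and squared Hilbert–Schmidt norm at most $\lambda_{k+1}\tau(k)$. By the degree bound, the error term in Lemma A.2(1) is $(\log N)^{O(L)}/N$. Use that lemma for the diagonal entries, and independence for the others. If $N\ge N_0(n)$, then with probability at least $1-1/n$ over the topology,
$$\mathbb E\|A_k-\tau(k)I\|_F^2\le Cn^2\lambda_{k+1}\tau(k)\qquad\text{for all }k\le n^3.\tag{9}$$
By monotonicity, we also have $\lambda_{k+1}\le\frac2k\big(\tau(\lfloor k/2\rfloor)-\tau(k)\big)$.

Let $n\in\mathcal S$. We check the hypotheses of Lemma A.3 with $r=\tau(n)$, which tends to zero.

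*The resolvent.* Take $k=\lceil\delta n\rceil$ for a fixed $\delta>0$. By (8), $\tau(k)/r\to1$ and $\lambda_{k+1}=o(r/n)$. So (9) gives $\mathbb E\|A_k/r-I\|_F^2=o(n)$. By exchangeability, the zeroth diagonal entry of $(A_k/r+t)^{-1}$ tends to $1/(1+t)$ in probability. Applying (E2) and letting $\delta\to0$ gives $g_n(t)\to1/(1+t)$.

*The small eigenvalues.* Take $k=Mn$ for an integer $1\le M\le n^2$, and assume that $\epsilon_n\le1/4$. By (8), $\tau(k)\ge rM^{-1/4}/2$ and $\lambda_{k+1}\le Cr/k$. By (9), the expected fraction of eigenvalues of $\Gamma$ below $M^{-1/4}/4$ is at most
$$\frac{Cn\lambda_{k+1}}{\tau(k)}\le CM^{-3/4}.$$
Let $\mathcal E$ be the event that no eigenvalue lies below $n^{-1/2}/4$. The case $M=n^2$ shows that $\mathcal E$ has probability $1-O(n^{-1/2})$. The other values of $M$ give $\mathbb E[\mu_n([0,x])\mathbf 1_{\mathcal E}]\le Cx^3$.

Lemma A.3 with $g(t)=1/(1+t)$ now yields $\mathsf{Err}_n\to0$. ∎

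## G From the Kernel to the Trained Network

This section proves Theorem 4.5. The data are fixed, and asymptotic notation refers to $m\to\infty$, in probability. Let $p_v^l\in\mathbb R^m$ be the pre-activations, and put $q_v^l=\partial f_{\rm gnn}/\partial h_v^l$ and $\tilde q_v^l=\mathbf 1[p_v^l>0]\odot q_v^l$. Backpropagation reads
$$q_v^L=\frac a{\sqrt N},\qquad q_u^{l-1}=\sqrt{\tfrac2m}\,W^{l\top}\!\!\sum_{v\in\mathcal N(u)}\!\!\tilde q_v^l,\qquad\nabla_{W^l}f_{\rm gnn}=\sqrt{\tfrac2m}\sum_v\tilde q_v^l\Big(\sum_{u\in\mathcal N(v)}h_u^{l-1}\Big)^{\!\top}.$$

We use two consequences of the Master Theorem of [Yan20], both at initialization. First, the inner products of the gradients converge to $\mathsf K$. Second, coordinate averages of polynomially bounded functions of $(p_v^l,q_v^l)$ converge to Gaussian expectations, in which $p_v^l$ has variance $\|\xi_v^l\|^2>0$.

**Lemma G.1.** For every fixed $B$, the gradient of $f_{\gnn}$ on each graph changes by $o(1)$, uniformly over $\|W-W(0)\|_F\le B$.

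*Proof.* In this ball, $\|W^l\|=O(\sqrt m)$. A forward induction shows that each $p_v^l$ moves by $O(1)$ and each $h_v^l$ moves by $O(m^{-1/2})$, in Euclidean norm.

For any $\delta>0$, only $O(\delta^{-2})$ coordinates of $p_v^l$ move by more than $\delta$, and only $O(\delta m)$ coordinates start within $\delta$ of zero. So $o(m)$ signs change. The empirical fourth moment of the initial $q_v^l$ is bounded, so any $o(m)$ of its coordinates have norm $o(\sqrt m)$. A backward induction now shows that $q_v^l$ and $\tilde q_v^l$ move by $o(\sqrt m)$. The gradient formula gives the claim. ∎

*Proof of Theorem 4.5.* Let $\Lambda_0>0$ be the smallest eigenvalue of $H$. Let $\mathbf r_t$ be the vector of training residuals at step $t$, so that $\mathbf r_0=Y$. While the iterates stay in the ball of Lemma G.1, integrating the gradient along each step gives
$$\mathbf r_{t+1}=\big(I-\eta(H+E_t)\big)\mathbf r_t,\qquad\sup_t\|E_t\|=o(1).$$
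Hence $\|\mathbf r_t\|\le(1-\eta\Lambda_0/2)^t\|Y\|$. Step $t$ has length at most $2\eta\|H\|^{1/2}\|\mathbf r_t\|$. If we choose $B>4\|H\|^{1/2}\|Y\|/\Lambda_0$, then by induction the iterates never leave the ball, and they converge.

Summing the recursion gives $\eta\sum_t\mathbf r_t=H^{-1}Y+o(1)$. At step $t$, the test prediction changes by $\eta(\mathsf k+o(1))^\top\mathbf r_t$, uniformly in $t$. Its limit is therefore $\mathsf k^\top H^{-1}Y+o(1)$. ∎
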